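# A Short Convergence Proof for Disentangled Federated Learning via Bias and Second-Moment Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Disentangled federated learning (DFL) averages one branch of each client model and keeps the other branch private. Its convergence guarantee is Theorem 3.2 of Luo et al. (2022). That theorem has two problems: 1) If its moment assumption is imposed at all parameters, the hypotheses are contradictory and the theorem is vacuous. 2) If the assumption is imposed only where the proof uses it, both conclusions are false. We therefore prove a corrected theorem, which retains nonconvex objectives, partial participation, inexact private updates, and an $O(1/T)$ rate up to an error floor. The proof uses one bias bound, one second-moment bound, and a single descent step. It needs no strong convexity of the local objectives, and it recovers the original constants once the invalid terms are removed and the omitted terms are restored. Quadratic examples show that the step-size condition and the error floor both had to change.

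## 1. Introduction

In federated learning (McMahan et al., 2017), a server trains a model by averaging the updates of sampled clients. DFL (Luo et al., 2022) splits each client model into an invariant branch, which is averaged, and a specific branch, which is not. Two mutual information (MI) terms regularize the split. The main theorem of that paper, which we call the *printed theorem*, bounds the expected decrease of the objective in a round and deduces a convergence rate. Its proof compares each update with an exact local minimizer, passes through a full-participation average, and returns to the sampled average by a local Lipschitz estimate. This takes more than twenty displayed formulas.

**The printed theorem cannot be proved in a nonvacuous form, and we do not claim to do so.** Section 4 gives an instance where it promises a decrease of more than $490$, while the expected objective increases. Our short proof is a proof of a corrected statement. It treats a round as one stochastic gradient step and needs two estimates.

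**The bias bound** compares the mean client direction with the true gradient. They differ because the private update is inexact and because clients freeze the broadcast model inside the MI terms. The assumptions on the MI gradients control both effects.

**The second-moment bound** controls the length of the sampled step directly from client dissimilarity. Smoothness can then be applied to the step actually taken, so neither auxiliary iterate is needed.

Our contributions are the following:

- We show that the printed theorem is vacuous or false, depending on how its fourth assumption is quantified.
- We give a short, self-contained proof of a corrected theorem, valid for any number of sampled clients.
- We compare the corrected and printed constants term by term, and show by examples how little the correction can be improved.

## 2. Related Work

**Federated convergence analysis** bears on DFL in two ways. 1) **Local dissimilarity.** The notions of $B$-local dissimilarity and $\gamma$-inexactness, and the plan of the original proof, come from FedProx (Li et al., 2020). Yuan and Li (2022) analyze FedProx without the dissimilarity condition. 2) **Partial personalization.** Singhal et al. (2021), Pillutla et al. (2022), and Chen et al. (2023) study models with shared and private blocks. We borrow from Pillutla et al. the device of defining private updates even for unsampled clients. The closest algorithm is that of Mishchenko et al. (2023), which fine-tunes the private block and then takes one shared gradient step. It is analyzed under cocoercivity and a common-solution assumption, without MI terms. We know of no earlier correction or alternative proof of the printed theorem.

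**Biased gradient methods** are the closest in technique. Our descent and telescoping steps are the standard nonconvex argument (Ghadimi and Lan, 2013), in the biased form treated by Ajalloeian and Stich (2020). The latter also show that a bias forces an error floor, and Section 4.2 realizes their observation within DFL. The gradient formula we use is the classical envelope identity (Danskin, 1967). The conflict between strong convexity and bounded gradients was pointed out by Nguyen et al. (2018). The idea of bounding the private error through the MI gradients is due to Luo et al. We prove each of these facts where it is needed.

## 3. Disentangled Federated Learning

### 3.1. Definition of Alternating Optimization

Write $u$ for a client's invariant parameter, $v$ for its specific parameter, and $x$ for the broadcast parameter, denoted $\omega_c^t$ by Luo et al. Each ranges over a Euclidean space of positive dimension. The client model is $M(u,v)=P_cu+P_sv$. Here $P_c,P_s$ are scalar weights or linear maps, with operator norms $p_c>0$ and $p_s$.

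Let $\mathbb E_k$ denote the average over the $N$ clients. The local and global objectives are

$$
\begin{aligned}
h_k(u,v;x)&=F_k(M(u,v))+I_s^k(v,x)-I_c^k(u,x),\\
f(x)&=\mathbb E_k\min_v h_k(x,v;x).
\end{aligned}\tag{1}
$$

As in the original analysis, $F_k,I_s^k,I_c^k$ are fixed differentiable functions, the inner minimum is attained at some $v_k^*=v_k^*(x)$, and $f$ has minimum value $f^*$. For the MI terms, $\nabla_1$ and $\nabla_2$ are the partial gradients and $\nabla$ is the full gradient.

### 3.2. Framework

A round starts from $x=x^t$ and has three steps, with learning rate $\eta=\eta_c>0$.

**Step 1.** Client $k$ computes an approximation $v_k$ of $v_k^*$. For an unsampled client, $v_k$ is the value it would have computed.

**Step 2.** Client $k$ sets $u_k=x-\eta d_k$, where

$$
d_k=\nabla_u h_k(x,v_k;x)=P_c^\top\nabla F_k(M(x,v_k))-\nabla_1I_c^k(x,x).\tag{2}
$$

This is the update in Algorithm 2 of Luo et al., which defines $\eta_c$ and on which their proof relies.

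**Step 3.** The server averages over a sample $S$ of $K$ clients:

$$
x^+=x^{t+1}=x-\eta d_S,\qquad d_S=\frac1K\sum_{k\in S}d_k .
$$

Given the past and all the $v_k$, the sample is uniform, with or without replacement. We write $\mathbb E_S$ for this conditional expectation.

### 3.3. Convergence Analysis

For vectors $z_k$ indexed by clients, put $\|z_k\|_{\rm rms}=(\mathbb E_k\|z_k\|^2)^{1/2}$. This is a norm on such families, and $\|\mathbb E_kz_k\|\le\|z_k\|_{\rm rms}$. The assumptions are as follows, with $L,\mu_s,\mu_c,\bar\mu>0$.

**1. Smoothness.** The gradients of $f$ and of each $F_k$ are $L$-Lipschitz. Luo et al. list this for $f$, and their proof also uses it for $F_k$.

**2. Expansion of the MI gradients.** For all $v,v',u,u'$,

$$
\begin{aligned}
\|\nabla I_s^k(v,x)-\nabla I_s^k(v',x)\|&\ge\mu_s\|v-v'\|,\\
\|\nabla I_c^k(u,x)-\nabla I_c^k(u',x)\|&\ge\mu_c\|u-u'\|.
\end{aligned}
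$$

**3. Strong convexity.** Each $h_k(\cdot,v_k;x)$ is $\bar\mu$-strongly convex, so that

$$
\|\nabla_uh_k(u,v_k;x)-\nabla_uh_k(u',v_k;x)\|\ge\bar\mu\|u-u'\|.
$$

**4. Bounded MI moments.**

$$
\|\nabla I_s^k(v,x)\|_{\rm rms}\le\epsilon_s,\qquad \|\nabla I_c^k(u,x)\|_{\rm rms}\le\epsilon_c .
$$

The original does not quantify $u$ and $v$ in Assumption 4. The *global reading* imposes it for all $u,v$. The *local reading* imposes it at the points in use: $v=v_k$, $v=v_k^*$, $u=x$, and $u=u_k$.

**Definition 3.1.** The clients are *$B$-locally dissimilar* at $x$, for $B>0$, if

$$
\|\nabla F_k(M(x,v_k^*))\|_{\rm rms}\le B\|\nabla f(x)\|.
$$

Step 2 is *$\gamma$-inexact*, for $\gamma\in[0,1]$, if $\|\nabla_uh_k(u_k,v_k;x)\|\le\gamma\|d_k\|$ for every $k$.

With the abbreviations

$$
\kappa=\frac{2Lp_cp_s}{\mu_s},\qquad \rho=\frac{1+\gamma}{\bar\mu p_c},\qquad \theta=1+\frac{4\sqrt{2K}+4}{K},
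$$

the printed constants are $\alpha=\alpha_0+2\eta p_c^2B^2$ and $\beta=\beta_0-2\eta\kappa^2$, where

$$
\alpha_0=\frac\eta2-\theta LB^2\rho^2-\frac{2B\rho}{\sqrt K},\qquad
\beta_0=\Big(\frac{\rho}{B\sqrt K}+\theta L\rho^2\Big)\Big(\frac{4L^2p_s^2}{\mu_s^2}+1\Big).
$$

The printed theorem assumes Assumptions 1–4, both properties in Definition 3.1, $\nabla f(x)\ne0$, and $\alpha>0$. It asserts

$$
\mathbb E_Sf(x^+)\le f(x)-\alpha\|\nabla f(x)\|+\beta\epsilon_s^2-\eta\epsilon_c^2,\tag{3}
$$

$$
\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|\le\frac{f(x^0)-f^*}{\alpha T}+\beta\epsilon_s^2-\eta\epsilon_c^2.\tag{4}
$$

**Proposition 3.2.** *Under the global reading, the printed theorem holds vacuously. Under the local reading, both (3) and (4) are false.*

*Proof.* Under the global reading, Assumptions 2 and 4 and the triangle inequality give $\mu_s\|v-v'\|\le2\epsilon_s$ for all $v,v'$, which is impossible. Counterexamples for the local reading are given in Sections 4.1 and 4.2. ∎

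From now on we use the local reading. Put $\sigma=\kappa\epsilon_s+\epsilon_c$. The two estimates behind our proof are

$$
\|\mathbb E_kd_k-\nabla f(x)\|\le\sigma+\epsilon_s,\qquad
\|d_k\|_{\rm rms}\le p_cB\|\nabla f(x)\|+\sigma.\tag{5}
$$

Inserting them into the smoothness inequality gives the main result.

**Theorem 3.3 (Corrected convergence of DFL).** *Suppose that Assumptions 1 and 4 and the first inequality of Assumption 2 hold, and that the clients are $B$-locally dissimilar at $x$. Set*

$$
\alpha_*=\frac\eta2-L\eta^2p_c^2B^2,\qquad R=\frac\eta2(\sigma+\epsilon_s)^2+L\eta^2\sigma^2 .
$$

*Then, for every sample size $K\ge1$,*

$$
\mathbb E_Sf(x^+)\le f(x)-\alpha_*\|\nabla f(x)\|^2+R.\tag{6}
$$

*If the hypotheses hold in rounds $0,\dots,T-1$ and $\alpha_*>0$, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{f(x^0)-f^*}{\alpha_*T}+\frac R{\alpha_*}.\tag{7}
$$

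*If Step 1 is exact, that is, $v_k=v_k^*$, one may replace $\kappa$ by $0$ and omit both Assumption 2 and the smoothness of the $F_k$.*

Appendix A.1 contains the whole proof, including (5). The gradient norm is squared, as it is in the last formula of the original proof. By Jensen's inequality, the average of the expected unsquared norms is at most the square root of the right side of (7).

The shorter argument loses nothing against the part of the printed constants that survives correction.

**Corollary 3.4.** *In addition to the hypotheses of (6), suppose that Assumption 3 holds, Step 2 is $\gamma$-inexact, and the weight satisfies $p_c\le1$. Then*

$$
\mathbb E_Sf(x^+)\le f(x)-\alpha_0\|\nabla f(x)\|^2+\beta_0\epsilon_s^2+\frac\eta2(\sigma+\epsilon_s)^2+2L\eta^2\sigma\epsilon_c .\tag{8}
$$

The proof is in Appendix A.2. Apart from the square, the differences between (3) and (8) correspond to errors in the original argument:

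1) That argument substitutes an *upper* bound for $\mathbb E_k\|d_k\|^2$ into a term with the negative coefficient $-\eta/2$. This produces exactly the terms $2\eta p_c^2B^2$ in $\alpha$, $-2\eta\kappa^2$ in $\beta$, and $-\eta\epsilon_c^2$. All three are absent from (8).

2) It discards the nonnegative term $\frac\eta2\|\mathbb E_kd_k-\nabla f(x)\|^2$ from an upper bound, and it leaves $\nabla I_c$ out of its bound on the step length. The last two terms of (8) restore these contributions.

## 4. Examples

The examples serve three purposes. The clarification example refutes the printed theorem. The verification examples test the sharpness of Theorem 3.3. The application gives an explicit learning rate.

In Sections 4.1 and 4.2, $u,v,x$ are real, $P_c=(1,0)^\top$, and $P_s=(0,1)^\top$. Thus $M(u,v)=(u,v)$ and $p_c=p_s=1$. As in the printed theorem, the MI terms are constrained only by the stated assumptions.

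### 4.1. Clarification

**Configuration.** Take $N=400$, $K=200$, $\eta=1$, and $0<\delta\le0.01$. Let $b_k=30$ for half of the clients and $b_k=-30$ for the others. Set

$$
F_k(u,v)=\tfrac12(u-b_k)^2+\tfrac12v^2,\qquad I_s^k(v,x)=\tfrac12v^2,\qquad I_c^k(u,x)=-\tfrac\delta2(u-x)^2 .
$$

Then $v_k^*=0$ and $f(x)=\frac12x^2+450$. Start at $x^0=1$, with the exact private update $v_k=0$.

**Hypotheses.** Assumptions 1–3 hold with $L=\mu_s=\bar\mu=1$ and $\mu_c=\delta$. We have $\nabla f(1)=1$ and $\mathbb E_k(1-b_k)^2=901$, so we may take $B^2=901$.

Step 2 gives $d_k=1-b_k$ and $u_k=b_k$. Since $\nabla_uh_k(b_k,0;1)=-\delta d_k$, this step is $\gamma$-inexact with $\gamma=\delta$.

Assumption 4 holds with $\epsilon_s=\delta$ and $\epsilon_c=90\delta$ on the whole box $|v|\le\delta$, $|u|,|x|\le31$. The box contains every point in use.

Finally, $\theta=1.42$, $\kappa=2$, and $\rho=1+\delta\le1.01$, so

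$$
\begin{aligned}
\alpha&=\tfrac12+901\,(2-1.42\rho^2)-2\rho\sqrt{901/200}>490,\\
\beta&=5\big(\rho/\sqrt{180200}+1.42\rho^2\big)-8\in(-1,0).
\end{aligned}
$$

**Outcome.** The new iterate is the sample mean of the $b_k$. It has mean zero, and its variance is $900/399$ without replacement and $900/200$ with replacement. Both exceed $9/4$, so

$$
\mathbb E_Sf(x^+)-f(1)>\tfrac12\big(\tfrac94-1\big)=\tfrac58 .
$$

Inequality (3) would put this quantity below $-490$. Inequality (4) with $T=1$ would give $1<1/980$.

Moreover, $\epsilon_s,\epsilon_c\to0$ as $\delta\to0$, while the increase stays above $5/8$. Hence (3) cannot be repaired by squaring the norm, shrinking its positive coefficient, or changing the signs of the error terms. The condition $\alpha>0$ itself fails to ensure descent.

### 4.2. Verification

**Error floor.** Fix $\epsilon_s,\epsilon_c\ge0$, not both zero. Give every client the functions

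$$
F_k=\tfrac12(u^2+v^2),\qquad I_s^k=\tfrac12v^2-\epsilon_sx,\qquad I_c^k=-\tfrac12(u-x)^2+\epsilon_cx .
$$

Then $f(x)=\frac12x^2-(\epsilon_s+\epsilon_c)x$. From $x^0=0$ and $v_k=0$ we get $d_k=0$, so the iteration never moves and

$$
\|\nabla f(x^t)\|^2=(\epsilon_s+\epsilon_c)^2\quad\text{for all }t.
$$

Assumptions 1–4 and both properties in Definition 3.1 hold in every round, with $L=\mu_s=\mu_c=\bar\mu=B=1$ and $\gamma=0$. This has three consequences.

1) Step 1 is exact, so (7) applies with $\sigma=\epsilon_c$. Its floor $R/\alpha_*$ tends to $(\epsilon_s+\epsilon_c)^2$ as $\eta\to0$, and is therefore sharp in this limit.

2) The first-argument gradients of the MI terms vanish at the points in use. Bounding only those gradients would not control the floor, which is why Assumption 4 must refer to full gradients.

3) For $\eta=1$ and $K=200$, the printed constants satisfy $\alpha>0.9$ and $\beta<0$. So (4) fails for all large $T$, although its hypotheses hold in every round.

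**Learning rate.** In the instance of Section 4.1, take $K=1$ and any $\eta>0$. Then

$$
\mathbb E_Sf(x^+)-f(1)=-\eta+\tfrac12\eta^2B^2,
$$

so descent requires $\eta<2/B^2$, however small $\delta$ is. The condition $\alpha_*>0$ reads $\eta<1/(2B^2)$. It is thus within a factor of four of the best condition valid for all $K$.

### 4.3. Application

If $\eta\le1/(4Lp_c^2B^2)$, then $\alpha_*\ge\eta/4$, and (7) gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{4(f(x^0)-f^*)}{\eta T}+2(\sigma+\epsilon_s)^2+4L\eta\sigma^2 .
$$

DFL therefore reaches a floor of order $\epsilon_s^2+\epsilon_c^2$ at rate $O(1/T)$, even with one client per round.

## 5. Conclusion

The printed convergence theorem for DFL is vacuous under one reading of its assumptions and false under the other. Its qualitative claim survives: averaging only the invariant branch gives approximate stationarity at rate $O(1/T)$, with an error governed by the MI gradients. The corrected statement follows from a bias bound, a second-moment bound, and one descent step. These findings concern the theorem only, and do not bear on the experiments of Luo et al.

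## Appendix A

### A.1. Proof of Convergence

*Proof of Theorem 3.3.* Write $g=\nabla f(x)$ and

$$
a_k=P_c^\top\nabla F_k(M(x,v_k^*)),\qquad e_k=P_c^\top\nabla F_k(M(x,v_k))-a_k .
$$

By (2), $d_k=a_k+e_k-\nabla_1I_c^k(x,x)$.

**Second moment.** Assumptions 1, 2 and 4, used in that order, give

$$
\|e_k\|_{\rm rms}\le Lp_cp_s\|v_k-v_k^*\|_{\rm rms}\le\frac{Lp_cp_s}{\mu_s}\big\|\nabla I_s^k(v_k,x)-\nabla I_s^k(v_k^*,x)\big\|_{\rm rms}\le\kappa\epsilon_s .\tag{9}
$$

Dissimilarity gives $\|a_k\|_{\rm rms}\le p_cB\|g\|$, and Assumption 4 gives $\|\nabla_1I_c^k(x,x)\|_{\rm rms}\le\epsilon_c$. By the triangle inequality, $\|d_k\|_{\rm rms}\le p_cB\|g\|+\sigma$.

**Bias.** Hold each $v_k^*=v_k^*(x)$ fixed. By (1), the differentiable function $y\mapsto\mathbb E_kh_k(y,v_k^*;y)-f(y)$ is nonnegative and vanishes at $y=x$. Its gradient there is zero, which means

$$
g=\mathbb E_k\big[a_k+\nabla_2I_s^k(v_k^*,x)-\nabla_1I_c^k(x,x)-\nabla_2I_c^k(x,x)\big].
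$$

Subtracting this from $\mathbb E_kd_k$ and using (9) and Assumption 4,

$$
\|\mathbb E_kd_k-g\|=\big\|\mathbb E_k\big[e_k-\nabla_2I_s^k(v_k^*,x)+\nabla_2I_c^k(x,x)\big]\big\|\le\sigma+\epsilon_s .
$$

This establishes (5).

**Descent.** Uniform sampling gives $\mathbb E_Sd_S=\mathbb E_kd_k$. Together with convexity of $\|\cdot\|^2$, it also gives $\mathbb E_S\|d_S\|^2\le\|d_k\|_{\rm rms}^2$. By the smoothness of $f$, then (5), then $2ab\le a^2+b^2$,

$$
\begin{aligned}
\mathbb E_Sf(x^+)-f(x)&\le-\eta\langle g,\mathbb E_kd_k\rangle+\tfrac{L\eta^2}2\|d_k\|_{\rm rms}^2\\
&\le-\eta\|g\|^2+\eta\|g\|(\sigma+\epsilon_s)+\tfrac{L\eta^2}2\big(p_cB\|g\|+\sigma\big)^2\\
&\le-\alpha_*\|g\|^2+R .
\end{aligned}
$$

This is (6). To obtain (7), take total expectations, sum over $t<T$, use $f(x^T)\ge f^*$, and divide by $\alpha_*T$.

If $v_k=v_k^*$, then $e_k=0$ and (9) is unnecessary. That was the only use of Assumption 2 and of the smoothness of the $F_k$. ∎

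### A.2. Comparison of Constants

*Proof of Corollary 3.4.* Suppose first that every $d_k$ is zero. Then $x^+=x$, and $\|\nabla f(x)\|\le\sigma+\epsilon_s$ by (5). Inequality (8) follows because $\alpha_0\le\eta/2$ and $\beta_0\ge0$.

Otherwise choose $k$ with $d_k\ne0$. Assumption 3 and $\gamma$-inexactness give

$$
\bar\mu\eta\|d_k\|=\bar\mu\|u_k-x\|\le\|\nabla_uh_k(u_k,v_k;x)-d_k\|\le(1+\gamma)\|d_k\|.
$$

Hence $\eta p_c\le\rho p_c^2\le\rho$. Since $\theta\ge1$, it follows that

$$
\alpha_*\ge\frac\eta2-LB^2\rho^2\ge\alpha_0,\qquad L\eta^2\kappa^2\le L\rho^2\,\frac{4L^2p_s^2}{\mu_s^2}\le\beta_0 .
$$

Finally, $\sigma^2\le\kappa^2\epsilon_s^2+2\sigma\epsilon_c$. Substituting these three bounds into (6) gives (8). ∎
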